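# How Much Can Unequal Sample Allocation Gain in Normal Discrimination? A Dimension-Free Bound and a Counterexample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An even number $n$ of training observations is to be divided between two $k$-variate normal populations with a common unknown covariance matrix. Consider any sampling plan, sequential or not, with any classification rule, and evaluate its errors at any one fixed midpoint of the two means. We show that there is a translation invariant rule, using $n/2+1$ observations from each population, whose two error probabilities are larger by at most $.3/(n+1)$. This holds simultaneously for all mean differences and covariance matrices. The bound does not involve $k$, and its order cannot be improved.

The two additional observations are indispensable. For every even $n$ we construct a high-dimensional family of normal populations on which every unequal allocation of $n$ observations permits almost perfect classification, while the equal allocation is, in the worst case, almost no better than guessing.

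KEY WORDS: Balanced design; Stratified sampling; Comparison of experiments; Positive definite functions; Random coding.

## 1 INTRODUCTION

Let $H_0$ and $H_1$ be two populations with positive prior probabilities $\pi_0$ and $\pi_1$. Suppose that the measurement vector has the distribution $N_k(\mu_y,\Sigma)$ in $H_y$, where $\Sigma$ is positive definite. We use the parameters

$$\mu=(\mu_0+\mu_1)/2,\qquad \eta=\mu_1-\mu_0,\qquad \theta=(\eta,\Sigma),$$

and call $\mu$ the midpoint.

A *procedure of size $n$* draws $n$ training observations one at a time and then classifies a new individual. The population sampled at each step may depend on the earlier observations. Both the sampling and the classification may be randomized. For a procedure $D$, let $e_y(D;\mu,\theta)$ be the probability, averaged over the training data, of misclassifying an individual from $H_y$. The expected error rate is $e=\pi_0e_0+\pi_1e_1$.

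A *fixed allocation* takes predetermined numbers $n_0$ and $n_1$ of observations from the two populations, and it is *balanced* if $n_0=n_1$. A rule for a fixed allocation is *invariant* if its decision is unchanged when one vector is added to all the observations, including the new one. Its error probabilities then do not depend on $\mu$, which we omit from the notation. Fisher's rule and logistic regression with an intercept are invariant.

Anderson (1972) conjectured that balanced samples are preferable for a given total size. Kao and McCabe (1991) examined the conjecture for Fisher's rule and logistic regression, using the expansion of Efron (1975), in which $k$ and $\theta$ are fixed and $n\to\infty$. They found that the best allocation is generally unequal. However, it lowers the expected error rate only by a term of order $1/n$, whose coefficient was small in the cases they tabulated. They also showed that the best proportion tends to one half as $k$ increases, and they recommended equal sample sizes.

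Their analysis leaves room for much larger gains. One could use other rules, exploit structure such as sparsity, or allocate sequentially. Moreover, $k$ is often comparable to $n$ or larger, so that the expansion does not apply.

Related work does not settle how large such gains can be. Das Gupta (1965) studies optimal rules when the sample sizes are given. Chen (2000) derives optimal sequential case-control designs, and Esfahani and Dougherty (2014) study the effect of the sampling ratio on particular classifiers. Cai and Zhang (2019) find minimax rates for sparse discriminant analysis up to constant factors. Loffredo et al. (2024) and Pezzicoli et al. (2025) study class proportions for particular high-dimensional linear classifiers by the replica method. The latter find, in a different model, that balance is generally not optimal. The only finite-sample comparison known to us that covers all procedures is the obvious one: a balanced sample of size $2n$ can imitate any procedure of size $n$.

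We prove the following for even $n$.

1. At a cost of $.3/(n+1)$ in each error probability, $2n$ can be replaced by $n+2$. This holds for all $k$ and simultaneously for all $\theta$, when the given procedure is evaluated at a fixed midpoint (Theorem 3.1).
2. If $\Sigma$ is known, an invariant rule for a fixed allocation can be matched to within $.6/(n-1)$ by a balanced sample of the same size (Theorem 3.2).
3. The order $1/n$ is exact in both results, and neither constant can be lowered to $.078$ (Theorem 4.1).
4. If $\Sigma$ is unknown, $n+2$ cannot be replaced by $n$. On a suitable parameter set, balance is the only allocation of $n$ observations that fails, and it fails almost completely (Theorem 4.2).

## 2 PRELIMINARY THEOREMS

For $u\in\mathbb R^m$, let $p_\theta(z;u)$ be the density of the $m\times k$ matrix

$$Z=u\eta'+W, \tag{2.1}$$

where the rows of $W$ are independent $N_k(0,\Sigma)$. For every orthogonal $m\times m$ matrix $O$,

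$$p_\theta(Oz;Ou)=p_\theta(z;u). \tag{2.2}$$

By *the problem $(u_0,u_1)$* we mean that of deciding the value of $y\in\{0,1\}$ from one matrix $Z$ with density $p_\theta(z;u_y)$. A rule is a measurable function $\psi(z)\in[0,1]$ giving the probability of deciding $y=1$.

Invariant classification has this form. For a fixed allocation put $N=n+1$. Arrange the training observations and the new observation as the rows of an $N\times k$ matrix $\mathbf X$, and let $L_y\in\{0,1\}^N$ list their populations when the new one comes from $H_y$. Let $\Gamma$ be an $n\times N$ matrix whose rows are orthonormal and orthogonal to $(1,\ldots,1)$. The invariant rules are the functions of $Z=\Gamma\mathbf X$, which satisfies (2.1) with $u_y=\Gamma L_y$. Centering the label vectors gives

$$|u_0|^2=\frac{n_1(n_0+1)}{N},\qquad |u_1|^2=\frac{n_0(n_1+1)}{N},\qquad u_0'u_1=\frac{n_0n_1}{N}.$$

For even $n$, the number $x=(n_1-n_0)/2$ is an integer. With $t_n=n(n+2)/\{4(n+1)\}$, we have

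$$|u_0|^2=t_n-\frac{x^2-x}{N},\qquad |u_1|^2=t_n-\frac{x^2+x}{N},\qquad u_0'u_1=\frac{n^2-4x^2}{4N}. \tag{2.3}$$

Under balance both vectors have squared length $t_n$, and the cosine of the angle between them is $n/(n+2)$.

Let $\Lambda_0$ and $\Lambda_1$ be finite measures on the values of $\theta$, with total masses $w_0$ and $w_1$. Define

$$f_y(z;u)=\int p_\theta(z;u)\,d\Lambda_y(\theta),\qquad \Omega(u_0,u_1)=\int\min\{f_0(z;u_0),f_1(z;u_1)\}\,dz .$$

By the Neyman–Pearson lemma, $\Omega(u_0,u_1)$ is the minimum of $\sum_y\int e_y(\psi;\theta)\,d\Lambda_y$ over all rules for the problem $(u_0,u_1)$.

The first theorem shows that $\Omega$ varies slowly with the angle between $u_0$ and $u_1$, whatever $k$, $\Lambda_0$ and $\Lambda_1$ may be. It rests on the following result of Schoenberg (1942). If $K$ is continuous on $[-1,1]$ and $K(\xi'\tilde\xi)$ is a positive semidefinite kernel on the unit sphere of $\mathbb R^4$, then

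$$K(\cos\omega)=\sum_{j\ge1}a_j\frac{\sin j\omega}{j\sin\omega},\qquad a_j\ge0,\qquad \sum_{j\ge 1}a_j=K(1). \tag{2.4}$$

Our use of (2.4) resembles the use of spectral expansions in the study of noise stability (O'Donnell 2014). The representation of a minimum as an inner product of indicators, used below, is classical.

**Theorem 2.1.** Let $m\ge4$, and let $u_0,u_1,v_0,v_1\in\mathbb R^m$ be nonzero vectors with $|u_y|=|v_y|$ for $y=0,1$. Suppose that the cosine $\rho$ of the angle between $u_0$ and $u_1$, and the cosine $\tilde\rho$ of the angle between $v_0$ and $v_1$, lie in $[0,1)$. Put

$$\kappa=\frac12\left|\log\frac{1+\rho}{1-\rho}-\log\frac{1+\tilde\rho}{1-\tilde\rho}\right|.$$

Then

$$|\Omega(u_0,u_1)-\Omega(v_0,v_1)|\le1.2\,\kappa\sqrt{w_0w_1}.$$

*Proof.* We may assume that $w_0w_1>0$. Regard $\mathbb R^4$ as a subspace of $\mathbb R^m$. For a unit vector $\xi\in\mathbb R^4$, let $F_y(\xi)$ be the indicator function of

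$$\{(z,s):0<s<f_y(z;|u_y|\xi)\},$$

viewed as an element of $L^2(dz\,ds)$. Its squared norm is $w_y$. It depends continuously on $\xi$, because $u\mapsto f_y(\cdot\,;u)$ is continuous in $L^1$. Furthermore,

$$\langle F_i(\xi),F_j(\tilde\xi)\rangle=\int\min\{f_i(z;|u_i|\xi),f_j(z;|u_j|\tilde\xi)\}\,dz .$$

By (2.2) this is a function $K_{ij}(\xi'\tilde\xi)$ of the inner product alone. Consequently $K_{01}=K_{10}$. Again by (2.2), $\Omega(u_0,u_1)=K_{01}(\rho)$ and $\Omega(v_0,v_1)=K_{01}(\tilde\rho)$.

The two functions

$$K_\pm=\frac{K_{00}}{w_0}+\frac{K_{11}}{w_1}\pm\frac{2K_{01}}{\sqrt{w_0w_1}}$$

are the Gram kernels of $F_0/\sqrt{w_0}\pm F_1/\sqrt{w_1}$. They are therefore continuous and positive semidefinite, and $K_+(1)+K_-(1)=4$. Since $K_{01}=\sqrt{w_0w_1}\,(K_+-K_-)/4$, (2.4) yields

$$K_{01}(\cos\omega)=\sqrt{w_0w_1}\sum_{j\ge1}b_j\frac{\sin j\omega}{j\sin\omega},\qquad\sum_{j\ge 1}|b_j|\le1. \tag{2.5}$$

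For $0<\omega\le\pi/2$ we have $0\le\omega\cot\omega\le1$ and

$$\frac{d}{d\omega}\,\frac{\sin j\omega}{j\sin\omega}=\frac1{\sin\omega}\left\{\cos j\omega-(\omega\cot\omega)\frac{\sin j\omega}{j\omega}\right\}.$$

If $j\omega\le\pi/2$, the expression in braces is a difference of two numbers in $[0,1]$. Otherwise, by the Cauchy–Schwarz inequality, its absolute value is at most $(1+4/\pi^2)^{1/2}<1.2$. Thus the derivative is bounded in absolute value by $1.2/\sin\omega$ for every $j$. The integral of $1/\sin\omega$ between the two angles is $\kappa$. Applying this bound to each term of (2.5) completes the proof. ∎

The next theorem converts this comparison of weighted errors into a comparison at every parameter value. The separation argument is standard in the comparison of experiments (Torgersen 1991).

**Theorem 2.2.** Under the conditions of Theorem 2.1, let $\tilde\psi$ be a rule for the problem $(v_0,v_1)$, and let $c>0$. There is a rule $\psi$ for the problem $(u_0,u_1)$ such that, for all $\theta$,

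$$e_0(\psi;\theta)\le e_0(\tilde\psi;\theta)+.6\kappa c,\qquad e_1(\psi;\theta)\le e_1(\tilde\psi;\theta)+.6\kappa/c .$$

*Proof.* The rules form a convex, weak-\* compact subset of $L^\infty(dz)$, on which each $e_y(\cdot\,;\theta)$ is affine and continuous. It therefore suffices to satisfy any finite collection of the required inequalities.

For such a collection, the vectors of differences between the left and right sides form a compact convex set as $\psi$ varies. Suppose that this set misses the nonpositive orthant. A separating hyperplane then gives nonnegative weights on the pairs $(\theta,y)$ for which the weighted sum of the differences has a positive minimum. Regard the weights as measures $\Lambda_0$ and $\Lambda_1$. The minimum is at most

$$\Omega(u_0,u_1)-\Omega(v_0,v_1)-.6\kappa(cw_0+w_1/c).$$

Since $cw_0+w_1/c\ge2\sqrt{w_0w_1}$, Theorem 2.1 shows that this is not positive, a contradiction. ∎

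For the examples we also need the following instance of the familiar Hunt–Stein averaging argument.

**Theorem 2.3.** Let a fixed allocation have the vectors $u_0,u_1$. Every rule $\psi$ for this allocation, invariant or not, satisfies

$$\sup_\mu\sum_y\int e_y(\psi;\mu,\theta)\,d\Lambda_y(\theta)\ge\Omega(u_0,u_1).$$

*Proof.* Give $\mu$ the distribution $N_k(0,s^2I)$. Given $\theta$ and $y$, the mean of the rows of $\mathbf X$ is independent of $Z$. It is normal, with covariance $s^2I+\Sigma/N$ and with a mean that does not depend on $s$. Its total variation distance from $N_k(0,s^2I)$ therefore tends to zero as $s\to\infty$.

If we replace this row mean by an independent $N_k(0,s^2I)$ vector, $\psi$ becomes a randomized function of $Z$, whose weighted error is at least $\Omega(u_0,u_1)$. By dominated convergence, the replacement changes the weighted error by $o(1)$. ∎

## 3 BOUNDS ON THE GAIN FROM UNEQUAL ALLOCATION

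To apply Theorem 2.2, we embed the given procedure in a problem whose vectors have exactly the balanced dimension and lengths. Subsection 3.1 does this for arbitrary procedures. Subsection 3.2 does it without additional observations, for invariant rules and fixed allocations, when $\Sigma$ is known.

### 3.1 Unknown Covariance Matrix

**Theorem 3.1.** Let $n\ge2$ be even, and let $k\ge1$. Let $D$ be any procedure of size $n$, and fix $\mu^*\in\mathbb R^k$ and $c>0$. There is an invariant rule $\psi$ for the balanced allocation of size $n+2$ such that, for all $\theta$,

$$e_0(\psi;\theta)\le e_0(D;\mu^*,\theta)+\frac{.3\,c}{n+1},\qquad e_1(\psi;\theta)\le e_1(D;\mu^*,\theta)+\frac{.3}{c\,(n+1)} .$$

In particular, $c=1$ gives the bound $.3/(n+1)$ for both error probabilities, and $c=\sqrt{\pi_1/\pi_0}$ gives

$$e(\psi;\theta)\le e(D;\mu^*,\theta)+\frac{.6\sqrt{\pi_0\pi_1}}{n+1}. \tag{3.1}$$

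*Proof.* Put $m=n+2$, and define vectors in $\mathbb R^m$ by

$$v_y=\big(\underbrace{\tfrac12,\ldots,\tfrac12}_{n},\ y-\tfrac12,\ a\big)',\qquad a^2=t_m-\frac{n+1}4=\frac12-\frac1{4(m+1)}>0 .$$

Then $|v_0|^2=|v_1|^2=t_m$ and $|v_1-v_0|=1$.

The procedure $D$ can be simulated in the problem $(v_0,v_1)$. Let $Z_i$ denote row $i$ of $Z$, written as a column. When $D$ requests its $i$th observation from $H_j$, supply $\mu^*+(2j-1)Z_i$. The vector $Z_i$ is $N_k(\eta/2,\Sigma)$ and is independent of everything used before step $i$. Given the past, the supplied vector therefore has the required distribution $N_k(\mu^*+(j-\frac12)\eta,\Sigma)$. Finally, supply $\mu^*+Z_{n+1}$ as the individual to be classified, and ignore the last row. This defines a rule $\tilde\psi$ with

$$e_y(\tilde\psi;\theta)=e_y(D;\mu^*,\theta)\qquad\text{for all }\theta\text{ and }y.$$

Let $u_0,u_1\in\mathbb R^m$ be the vectors of the balanced allocation of size $m$. They also have squared length $t_m$. The two cosines are $\rho=m/(m+2)$ and $\tilde\rho=1-1/(2t_m)$. Both lie in $[0,1)$, and

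$$\frac{1+\rho}{1-\rho}=m+1,\qquad\frac{1+\tilde\rho}{1-\tilde\rho}=4t_m-1=\frac{m^2+m-1}{m+1}.$$

Hence

$$\kappa=\frac12\log\left(1+\frac{m+2}{m^2+m-1}\right)<\frac1{2(m-1)}=\frac1{2(n+1)} .$$

The result now follows from Theorem 2.2. ∎

A single rule $\psi$ serves for all $\theta$, so the theorem applies under any structural assumption on $\eta$ and $\Sigma$. For example, let $\Theta$ be any nonempty set of values of $\theta$, and let $e^*(\theta)$ be the smallest error rate when the parameters are known. Define the minimax expected error regret

$$R_n=\inf_D\ \sup_{\mu\in\mathbb R^k,\ \theta\in\Theta}\{e(D;\mu,\theta)-e^*(\theta)\},$$

where $D$ ranges over all procedures of size $n$. Let $R_n^{\rm bal}$ be the same quantity with the allocation required to be balanced. By (3.1), for even $n$,

$$R_{n+2}\le R^{\rm bal}_{n+2}\le R_n+\frac{.6\sqrt{\pi_0\pi_1}}{n+1}. \tag{3.2}$$

If $k$ and $\Theta$ vary with $n$ in such a way that $nR_n\to\infty$, then $R_{n+2}^{\rm bal}\le(1+o(1))R_n$. In such problems no sampling plan of size $n$ improves even the leading constant of the minimax regret for the balanced plan of size $n+2$.

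### 3.2 Known Covariance Matrix

**Theorem 3.2.** Let $n\ge2$ be even, and fix $\Sigma$. Let $\tilde\psi$ be an invariant rule for any fixed allocation of size $n$. There is an invariant rule $\psi$ for the balanced allocation of size $n$, possibly depending on $\Sigma$, such that for all $\eta$ and for $y=0,1$,

$$e_y(\psi;\eta,\Sigma)\le e_y(\tilde\psi;\eta,\Sigma)+\frac{.6}{n-1}.$$

*Proof.* We may assume that the integer $x$ in (2.3) is not zero. The matrix

$$\frac1N\begin{pmatrix}x^2-x&x^2-1\\x^2-1&x^2+x\end{pmatrix}$$

has nonnegative diagonal entries and determinant $(x^2-1)/N^2\ge0$. It is therefore the Gram matrix of two vectors in $\mathbb R^2$. Append these to the two vectors of the given allocation, obtaining $v_0,v_1\in\mathbb R^{n+2}$. By (2.3),

$$|v_0|^2=|v_1|^2=t_n,\qquad v_0'v_1=\frac{n^2-4}{4N},\qquad \tilde\rho=\frac{n-2}n .$$

We regard $\tilde\psi$ as a rule for $(v_0,v_1)$ that ignores the last two rows.

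Append two zeros to each of the balanced vectors, obtaining $u_0,u_1\in\mathbb R^{n+2}$ with $\rho=n/(n+2)$. Then

$$\kappa=\frac12\log\frac{n+1}{n-1}\le\frac1{n-1}.$$

Theorem 2.2 with $c=1$ gives a rule for $(u_0,u_1)$ with the stated errors. In this problem the last two rows are independent $N_k(0,\Sigma)$ vectors. Since $\Sigma$ is known, they can be generated by randomization. ∎

## 4 EXAMPLES

Subsection 4.1 shows that the error terms in Section 3 have the correct order. Subsection 4.2 shows that the two additional observations in Theorem 3.1 are needed.

### 4.1 A Gain of Order $1/n$

Let $\lambda=\log(\pi_1/\pi_0)$, and let $\varphi$ denote the standard normal density. Kao and McCabe set aside the case in which $k=1$ and the Mahalanobis distance $\Delta$ satisfies $\lambda=\pm\Delta^2/2$, because their formula then places the whole sample in one population. This case provides our first example.

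**Theorem 4.1.** Let $k=1$, $\Sigma=1$, $\pi_1>.5$ and $\Delta=\sqrt{2\lambda}$. Let $D_n$ take all $n$ observations from $H_1$ and assign the new observation $X$ to $H_1$ when $X>\bar X-\Delta$, where $\bar X$ is the training mean. Let $\psi_n$ be any rules for the balanced allocations of size $n+2$. Then, as $n\to\infty$ through even values,

$$\liminf\ n\sup_{\mu,\eta}\{e(\psi_n;\mu,\eta)-e(D_n;\eta)\}\ge\tfrac12\pi_0\Delta\varphi(0).$$

For $\Delta=1.2$, corresponding to $\pi_1\approx.673$, the right side exceeds $.078$.

*Proof.* Put $m=n+2$ and $\sigma_j^2=1+1/j$. Let $\eta=\Delta+2h/\sqrt m$, where $h$ is uniform on $[-A,A]$ and $A$ is fixed. By Theorem 2.3, it suffices to bound the average difference over $h$ for the best invariant rule. All remainders below are uniform in $|h|\le A$.

Let $b(\eta,\sigma)$ be the smallest error rate for deciding between $N(-\eta/2,\sigma^2)$ and $N(\eta/2,\sigma^2)$ with priors $\pi_0,\pi_1$. It is smooth near $(\Delta,1)$.

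Under $D_n$, the statistic $X-\bar X$ is $N((y-1)\eta,\sigma_n^2)$. For known $\eta$ its best cutoff is

$$-\frac\eta2-\frac{\lambda\sigma_n^2}{\eta}=-\Delta-\frac{(\eta-\Delta)^2}{2\eta}-\frac{\lambda}{n\eta}=-\Delta+O(n^{-1}).$$

The error rate has derivative zero at the best cutoff, and $\sigma_n-\sigma_m=O(n^{-2})$. Therefore

$$e(D_n;\eta)=b(\eta,\sigma_m)+O(n^{-2}). \tag{4.1}$$

For the balanced allocation, let $\bar X_0$ and $\bar X_1$ be the two sample means. By sufficiency, an invariant rule may be taken to be a function $\psi(S,T)$ of the independent statistics

$$S=\tfrac12\sqrt m\,(\bar X_1-\bar X_0-\Delta)\sim N(h,1),\qquad T=X-\tfrac12(\bar X_0+\bar X_1)\sim N\big((y-\tfrac12)\eta,\sigma_m^2\big).$$

Let $g_h(t)$ be $\pi_1$ times the density of $T$ under $H_1$, minus $\pi_0$ times its density under $H_0$. Explicitly,

$$g_h(t)=\frac{\pi_0}{\sigma_m}\,\varphi\!\left(\frac{t+\eta/2}{\sigma_m}\right)\left[\exp\left\{\frac{\eta(t-\tau)}{\sigma_m^2}\right\}-1\right],$$

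where $\tau=-\lambda\sigma_m^2/\eta=-\Delta/2+h/\sqrt m+O(m^{-1})$. Thus, for every $\zeta$,

$$\sqrt m\,g_h(-\Delta/2+\zeta/\sqrt m)\to\pi_0\Delta\varphi(0)\,(\zeta-h).$$

The average over $h$ of $e(\psi;\eta)-b(\eta,\sigma_m)$ equals

$$E\int\big[g_h^+(t)\{1-\psi(S,t)\}+g_h^-(t)\psi(S,t)\big]dt\ \ge\ E\int\min\{E(g_h^+(t)\mid S),\,E(g_h^-(t)\mid S)\}\,dt .$$

Substitute $t=-\Delta/2+\zeta/\sqrt m$ and apply Fatou's lemma. The lower limit of $m$ times the right side is at least

$$\pi_0\Delta\varphi(0)\,E\int\min\{E((\zeta-h)^+\mid S),\,E((h-\zeta)^+\mid S)\}\,d\zeta=\tfrac12\pi_0\Delta\varphi(0)\,E\,\mathrm{Var}(h\mid S).$$

The equality follows by splitting the integral at $\zeta=E(h\mid S)$. Given $S$, the variable $h$ is $N(S,1)$ truncated to $[-A,A]$, so $E\,\mathrm{Var}(h\mid S)\to1$ as $A\to\infty$. Together with (4.1), this proves the theorem. ∎

A rule may ignore two of its observations. The same lower bound therefore applies to balanced samples of size $n$, as used in Theorem 3.2.

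### 4.2 A Family on Which Only Balance Fails

Theorem 2.1 controls changes of angle, but it gives no control over changes of length. By (2.3), every unequal allocation has at least one vector that is shorter than the balanced ones. We construct a family in which the mean difference acts as noise that obscures the covariance matrix. The covariance matrix can be identified at the shorter lengths but not at the balanced length.

The proof uses two ideas from information theory: random coding (Shannon 1948) and soft covering (Wyner 1975; Han and Verdú 1993). We prove the versions that we need.

**Theorem 4.2.** Let $n\ge2$ be even, and let $0<\varepsilon<1$. There are a dimension $k$ and a set $\Theta$ of values of $\theta$ with the following properties.

(a) For every fixed allocation of size $n$ with $n_0\ne n_1$, some invariant rule has $e_0+e_1\le\varepsilon$ for all $\theta\in\Theta$.

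(b) Every rule for the balanced allocation of size $n$ has $e_0+e_1\ge1-\varepsilon$ for some $\mu$ and some $\theta\in\Theta$.

*Proof.* Let $k=2r$. Throughout, $n$ is fixed, $r\to\infty$, and $\|\cdot\|$ is the Frobenius norm.

*Step 1: the family.* For an $r\times r$ matrix $B$ and $\gamma\in\mathbb R^r$, define $\theta(B,\gamma)$ by

$$\eta=\begin{pmatrix}0\\\gamma\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&B\\B'&B'B+I\end{pmatrix}.$$

Partition the matrix (2.1) into two $n\times r$ blocks, $Z=(U,V)$. Then

$$V=UB+R,\qquad R=u\gamma'+\Xi,$$

where $U$ and $\Xi$ are independent and have independent standard normal entries.

Write $C_u=I+uu'$ and $\ell(u)=\log\det C_u=\log(1+|u|^2)$. Fix $\ell_*$ with

$$\log(1+t_n-2/N)<\ell_*<\log(1+t_n),$$

and put

$$M=\big\lceil\exp\{\tfrac r2(n\log r-\ell_*)\}\big\rceil .$$

Draw a list $B_1,\ldots,B_M$ of independent matrices with independent standard normal entries. Given the list, let $\Lambda$ be the distribution of $\theta(B_J,\gamma)$, where $J$ is uniform on $\{1,\ldots,M\}$ and $\gamma$ is an independent $N_r(0,I)$ vector. Under $\Lambda$, the columns of $R$ are independent $N_n(0,C_u)$. Until Step 5, probabilities include the randomness of the list.

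*Step 2: density estimates.* Let $\varphi_C$ be the density of an $n\times r$ matrix with independent $N_n(0,C)$ columns, so that

$$-\frac2r\log\varphi_C(Q)=n\log2\pi+\log\det C+\frac1r\mathrm{tr}(C^{-1}QQ'). \tag{4.2}$$

Put $c_0=n(1+\log2\pi)$ and

$$\mathcal T_u=\{Q:\|QQ'/r-C_u\|\le r^{-1/3}\}.$$

By Chebyshev's inequality, the probability of $\mathcal T_u$ under $\varphi_{C_u}$ tends to one. By (4.2), uniformly for $Q\in\mathcal T_u$,

$$\varphi_{C_u}(Q)=\exp\big[-\tfrac r2\{c_0+\ell(u)+o(1)\}\big]. \tag{4.3}$$

In particular, the volume of $\mathcal T_u$ is at most $\exp[\frac r2\{c_0+\ell(u)+o(1)\}]$.

Let $S=UU'$, so that $S/r\to I$ in probability. Suppose that the data are generated with a fixed vector $v$ in (2.1). Given $U$ alone, $V$ has density $\varphi_{S+C_v}$, and hence $\|V\|^2/r^2\to n$ in probability. Since $\|Q\|=O(\sqrt r)$ on $\mathcal T_u$, we also have $\|V-Q\|^2/r^2\to n$ in probability, uniformly for $Q\in\mathcal T_u$. By (4.2), both $\varphi_{S+C_v}(V)$ and $\sup_{Q\in\mathcal T_u}\varphi_S(V-Q)$ are therefore of the form

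$$\exp\big[-\tfrac r2\{c_0+n\log r+o_p(1)\}\big]. \tag{4.4}$$

*Step 3: unequal allocations.* Let $x\ne0$. By (2.3), the two vectors of the allocation have different lengths. Call the shorter one $u$ and the other $v$. Then $|u|^2=t_n-(x^2+|x|)/N\le t_n-2/N$, so $\ell(u)<\ell_*$.

Consider the invariant rule that chooses the population corresponding to $u$ if and only if $V-UB_j\in\mathcal T_u$ for some $j$.

When $u$ is the true vector, $V-UB_J=R$ lies in $\mathcal T_u$ with probability tending to one. When $v$ is the true vector, $RR'/r\to C_v\ne C_u$, so $V-UB_J\in\mathcal T_u$ with probability tending to zero.

It remains to treat the other indices when $v$ is true. Given $(U,V,J)$, each $UB_j$ with $j\ne J$ has density $\varphi_S$. By (4.3) and (4.4), the conditional probability that $V-UB_j\in\mathcal T_u$ for some such $j$ is at most

$$M\int_{\mathcal T_u}\varphi_S(V-Q)\,dQ\le\exp\big[\tfrac r2\{\ell(u)-\ell_*+o_p(1)\}\big].$$

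This tends to zero in probability. Thus both error probabilities, averaged over $\Lambda$ and the list, tend to zero.

*Step 4: the balanced allocation.* Let $u$ be either of the balanced vectors $u_0,u_1$, so that $\ell(u)>\ell_*$. Given $U$ and the list, $V$ has density

$$F_u(V)=\frac1M\sum_{j=1}^M\varphi_{C_u}(V-UB_j).$$

We claim that

$$E\int|F_u-\varphi_S|\,dV\to0. \tag{4.5}$$

Let $g$ equal $\varphi_{C_u}$ on $\mathcal T_u$ and zero elsewhere. Define

$$G(V)=\frac1M\sum_{j=1}^Mg(V-UB_j),\qquad\bar G=E(G\mid U),\qquad q=E(F_u\mid U)=\varphi_{S+C_u},$$

where the expectations are over the list with the argument $V$ held fixed. Then $G\le F_u$, $\bar G\le q$, and

$$\int|F_u-G|=\int|q-\bar G|=1-\int g\to0 .$$

Given $U$, the terms of $G(V)$ are independent and identically distributed, so the variance of $G(V)$ is at most $q(V)\sup g/M$. Hence

$$E\big(|G(V)-\bar G(V)|\,\big|\,U\big)\le q(V)\min\left\{2,\left(\frac{\sup g}{Mq(V)}\right)^{1/2}\right\}.$$

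When $V$ is drawn from $q$, (4.3) and (4.4) give

$$\frac{\sup g}{Mq(V)}=\exp\big[\tfrac r2\{\ell_*-\ell(u)+o_p(1)\}\big],$$

which tends to zero in probability. By bounded convergence, $E\int|G-\bar G|\to0$.

Finally, the eigenvalues $s_1,\ldots,s_n$ of $S^{-1}C_u$ are positive and are $O_p(1/r)$. The Kullback–Leibler divergence of $q$ from $\varphi_S$ is

$$\frac r2\sum_i\{s_i-\log(1+s_i)\}\le\frac r4\sum_is_i^2=O_p(1/r).$$

Pinsker's inequality and bounded convergence give $E\int|q-\varphi_S|\to0$. This proves (4.5).

Neither $\varphi_S$ nor the distribution of $U$ depends on $y$. With $\Lambda_0=\Lambda_1=\Lambda$, it follows that

$$E\,\Omega(u_0,u_1)=1-\tfrac12E\int|F_{u_0}-F_{u_1}|\,dV\to1 .$$

*Step 5: choice of $\Theta$.* Let $s(\theta)$ be the sum of $e_0+e_1$ over the rules of Step 3, one for each of the $n$ unequal allocations. By Steps 3 and 4, for large $r$ there is a list for which

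$$\int s\,d\Lambda+\{1-\Omega(u_0,u_1)\}\le\varepsilon^2/4 .$$

Both terms on the left are nonnegative. Fix this list, and let $\Theta$ consist of those $\theta(B_j,\gamma)$ for which $s\le\varepsilon$. Then (a) holds, and Markov's inequality gives $\Lambda(\Theta)\ge1-\varepsilon/4$.

Suppose that a balanced rule had $e_0+e_1<1-\varepsilon$ for all $\mu$ and all $\theta\in\Theta$. Then

$$\sup_\mu\int(e_0+e_1)\,d\Lambda\le1-\varepsilon+2\cdot\frac\varepsilon4<1-\frac{\varepsilon^2}4\le\Omega(u_0,u_1),$$

contrary to Theorem 2.3. This proves (b). ∎

For equal priors, Theorem 4.2 says that the minimax error rate on $\Theta$ is at most $\varepsilon/2$ for every unequal allocation, and at least $(1-\varepsilon)/2$ for the balanced one. By Theorem 3.1, one more observation from each population lowers the latter to at most $\varepsilon/2+.3/(n+1)$.

## 5 CONCLUSIONS

For two normal populations with a common covariance matrix, the small gains found by Kao and McCabe are not peculiar to their two estimators or to their asymptotic setting. Once the balanced design is allowed one more observation from each population, the gain is at most of order $1/n$ for all rules and all sequential plans, in every dimension. For instance, 51 observations from each population come within $.003$ of both error probabilities of any procedure of size 100 whose errors do not depend on the midpoint. The best asymptotic constant in this comparison lies between $.078$ and $.3$. We have not determined it.

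The choice $c=1$ in Theorem 3.1 does not involve the priors, so the conclusion also covers unequal misclassification losses. If $\pi_1$ is estimated from an independent sample of labels, the theorem can be applied conditionally on that sample.

At exactly the same total size, no such guarantee holds when $\Sigma$ is unknown. Theorem 4.2 shows that Anderson's conjecture, read as a statement about the best attainable classification error on a given parameter set, can fail by almost the largest possible margin within the normal model. The example is artificial: its dimension is large and its rules use the list of possible covariance matrices. It identifies what a general theorem can assert, and we do not offer it as a practical reason to unbalance a study.

Two limitations of the bounds should be kept in mind. First, they compare designs. They establish that a good balanced rule exists, but that rule need not be easy to compute or have the same form as the rule it replaces. Second, the given procedure is evaluated at a midpoint that does not vary with $\theta$. The bounds therefore do not cover the situation in which the mean of one population is known in advance.
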